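\documentclass[11pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\maxi}{\mathrm{Max}}
\newcommand{\stmax}{\mathrm{StMax}}
\newcommand{\pos}{\mathrm{Pos}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\inn}{\mathrm{inn}\,}

\title{ABB theorems: a conic counterexample in $\ell^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Daniilidis, De Bernardi and Miglierina showed that a weakly compact convex
subset of $\ell^2$ with nonempty interior can have an isolated maximal point
which is neither strictly maximal nor supported by a strictly positive
functional. We give a shorter proof, based on a cone cut by the unit ball.
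One operation, adding $1$ to a block of coordinates, replaces the three
constructions of the original argument. We also derive their two sufficient
conditions for strict maximality from a single compactness argument.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a real Banach space ordered by a closed convex cone $P$, and write
\[
\inn P^*=\{f\in X^*:\ f(p)>0 \text{ for all } p\in P\setminus\{0\}\}.
\]
A point at which some $f\in\inn P^*$ attains its supremum over a set $K$ is
called a positive element of $K$. Such a point is always maximal. The theorem
of Arrow, Barankin and Blackwell \cite{ABB} (the ABB theorem) is an
approximate converse: in a compact convex subset of $\R^n$, ordered by
$\R^n_+$, the positive elements are dense in the maximal ones. For weakly
compact convex subsets of $X$ and cones with a base, density persists in the
weak topology \cite{Fu,GS}. By results of Jahn \cite{Jahn} and Petschke
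\cite{Petschke}, it holds in norm when the base is bounded; see also the
survey \cite{D}.

Daniilidis, De Bernardi and Miglierina \cite[Proposition~3.7]{DDM} proved that
norm density fails for $X=\ell^2$ and $P=\ell^2_+$, and that the offending
maximal point can even be isolated. Their example is
\begin{equation}\label{eq:D}
D=\{x\in\ell^2:\ x_1+x_n^2\le 0 \text{ for all } n\ge2\},
\end{equation}
which becomes weakly compact when intersected with the unit ball. After
observing that the origin is maximal, they make three separate constructions.
A parabolic arc shows that the origin is not positive. A sequence of flat
vectors shows that it is not strictly maximal. A segment, in a direction
chosen outside the finite set of active constraints, shows that no other point
nearby is maximal. We know of no other proof of their result.

That proof is already elementary. The simplification offered here is that one
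construction suffices (Theorem~\ref{th:main}). We constrain the
\emph{differences} $x_n-x_{n+1}$ instead of the coordinates. Adding $1$ to
$x_2,\dots,x_N$ then disturbs only one constraint, and at every nonzero point
of our set this constraint has room to spare when $N$ is large. All three
conclusions are read off from this observation.

Several ingredients come from \cite{DDM}: a first coordinate that controls all
the others, the use of flat blocks of coordinates, and the weights $n$, which
appear in the ordering cone $\{x: |x_n|\le nx_1,\ n\ge2\}$ of
\cite[Proposition~3.3]{DDM}. What we add is the passage to differences. The
resulting cone is an instance of the gap between absence of arbitrage and
absence of free lunch, which goes back to Kreps \cite{Kreps}; see
Remark~\ref{rem:hull}.

The other main result of \cite{DDM} states that a maximal point of a weakly
compact convex set is strictly maximal under either of two continuity
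assumptions. We include a short proof that treats both at once
(Theorem~\ref{th:strict}).

\section{Notation and preliminaries}

We write $B_X$ and $U_X$ for the closed and the open unit ball of $X$, and
$e_1,e_2,\dots$ for the unit vectors of $\ell^2$. The sets of maximal,
positive and strictly maximal elements of $K\subset X$ are
\begin{align*}
\maxi(K,P)&=\{x\in K:\ K\cap(x+P)=\{x\}\},\\
\pos(K,P)&=\{x\in K:\ f(x)=\sup f(K)\text{ for some } f\in\inn P^*\},\\
\stmax(K,P)&=\{x\in K:\ \forall\varepsilon>0\ \exists\delta>0,\
(P+\delta B_X)\cap(K-x)\subset\varepsilon B_X\}.
\end{align*}
For background on the last notion see \cite{Bed,CM}. We have
\begin{equation}\label{eq:incl}
\pos(K,P)\cup\stmax(K,P)\subset\maxi(K,P).
\end{equation}
Indeed, if $x+p\in K$ with $p\in P\setminus\{0\}$, then $f(x+p)>f(x)$ for
every $f\in\inn P^*$, and the condition of strict maximality fails at $x$ for
$\varepsilon<\|p\|$.

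\begin{definition}[point of continuity]
For $x\in A\subset X$, we write $x\in\PC(A)$ if every net in $A$ that
converges weakly to $x$ also converges to $x$ in norm.
\end{definition}

A base of $P$ is a closed convex set $\mathcal B\subset P\setminus\{0\}$ that
meets each ray of $P$ exactly once. If $P$ has a bounded base $\mathcal B$,
then $0\in\PC(P)$: separating $0$ from $\mathcal B$ and rescaling gives
$f\in X^*$ with $\|p\|\le f(p)$ on $\mathcal B$, hence on $P$. For pointed
cones the converse also holds \cite{D}, but we shall not need it.

\section{Main results}

We treat strict maximality first and the counterexample second. The two proofs
are independent of each other.

\subsection{From $\maxi(K,P)$ to $\stmax(K,P)$}

The next statement is \cite[Theorem~3.2]{DDM}, without the assumptions that
$K$ is convex and that $P$ has a base. In \cite{DDM}, case (i) is proved by
separating $K$ from a small base of $P$, and case (ii) is deduced from a
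theorem of Bednarczuk \cite[Theorem~2.2.1]{Bed}. A standard compactness
argument covers both.

\begin{theorem}[maximal points are strictly maximal]\label{th:strict}
Let $K\subset X$ be weakly compact, let $P$ be a closed convex cone, and let
$\bar x\in\maxi(K,P)$. Suppose that
\begin{enumerate}
\item[(i)] $0\in\PC(P)$, as happens when $P$ has a bounded base; or
\item[(ii)] $\bar x\in\PC(K)$.
\end{enumerate}
Then $\bar x\in\stmax(K,P)$.
\end{theorem}

\begin{proof}
Translate $K$ so that $\bar x=0$. If the conclusion fails, there are
$\varepsilon>0$ and sequences $x^k\in K$, $p^k\in P$ with
$\|x^k\|>\varepsilon$ and $\|x^k-p^k\|\to0$. Along a subnet, $x^k$ converges
weakly to a point of $K$, and $p^k$ has the same weak limit. Since $P$ is
weakly closed, this limit lies in $K\cap P=\{0\}$. By (i) or (ii), one of the
two subnets converges to $0$ in norm. Hence both do, which contradicts
$\|x^k\|>\varepsilon$.
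\end{proof}

\subsection{An isolated point of $\maxi(K,P)$ outside $\pos(K,P)$}

We now come to the counterexample.

\begin{theorem}[failure of norm density]\label{th:main}
Let $X=\ell^2$, $P=\ell^2_+$ and $K=C\cap B_X$, where
\[
C=\{x\in X:\ nx_1+|x_n-x_{n+1}|\le0\ \text{ for all } n\ge2\}.
\]
Then $K$ is weakly compact and convex, has nonempty interior, and satisfies
\[
\maxi(K,P)\cap U_X=\{0\},\qquad
\pos(K,P)\cap U_X=\stmax(K,P)\cap U_X=\emptyset.
\]
\end{theorem}

\begin{proof}
The set $C$ is a closed convex cone containing $-e_1+\frac12B_X$, so $K$ is
convex, weakly compact and has nonempty interior. If $x\in C$ and $x_1\ge0$,
then $x_1=0$ and $x_2=x_3=\cdots$, so $x=0$. In particular, $0$ is maximal.

Put $u_N=e_2+\dots+e_N$. Adding $u_N$ to a point $x\in C\setminus\{0\}$
affects only the inequality with $n=N$. Its left side becomes
$Nx_1+|1+x_N-x_{N+1}|$, which tends to $-\infty$ because $x_1<0$. Thus
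\begin{equation}\label{eq:key}
x\in C\setminus\{0\}\quad\Longrightarrow\quad
x+u_N\in C\ \text{ for all large } N.
\end{equation}
If also $\|x\|<1$, then $x+tu_N\in K$ for such an $N$ and small $t>0$, so $x$
is not maximal. By \eqref{eq:incl}, it remains only to show that $0$ is
neither strictly maximal nor positive.

Given $\delta>0$, apply \eqref{eq:key} to $x=-\delta e_1$. This yields a unit
vector
\[
z=(u_N-\delta e_1)/r\in K,\qquad\text{where } r=\|u_N-\delta e_1\|\ge1 .
\]
Since $z\in P+\delta B_X$ and $\delta$ is arbitrary, $0\notin\stmax(K,P)$.
For each $f\in\inn P^*$ we have $rf(z)\ge f(e_2)-\delta f(e_1)>0$ when
$\delta$ is small, so $0\notin\pos(K,P)$.
\end{proof}

Thus every positive element of $K$ is at distance $1$ from the maximal
point~$0$. Moreover, $0$ is not a point of continuity of $K$, by
Theorem~\ref{th:strict}.

For completeness, we note that raising a block of coordinates also shortens
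the proof for the original set \eqref{eq:D}. The following statement contains
\cite[Proposition~3.7]{DDM} as it is formulated there. The last line of the
proof is the parabola argument of \cite{DDM}.

\begin{proposition}[the original example]\label{prop:D}
For $P=\ell^2_+$ we have
\[
\maxi(D,P)=\{0\},\qquad \pos(D,P)=\stmax(D,P)=\emptyset.
\]
\end{proposition}

\begin{proof}
Each $x\in D\setminus\{0\}$ has $x_1=-t^2$ for some $t>0$, so $0$ is maximal.
Replacing $x_2,\dots,x_N$ by $t$ gives points $y^N\in D\cap(x+P)$ with
$\|y^N\|\to\infty$. Hence $x$ is not maximal, and by \eqref{eq:incl} only the
origin remains to be examined. For $x=-t^2e_1$ we get $y^N=tu_N-t^2e_1$, so
$D\cap(P+t^2B_X)$ is unbounded for every $t>0$, and $0\notin\stmax(D,P)$.
Finally, if $f\in\inn P^*$, then $f(y^N)\ge tf(e_2)-t^2f(e_1)>0$ for small
$t$, so $0\notin\pos(D,P)$.
\end{proof}

\begin{remark}\label{rem:hull}
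The geometry behind Theorem~\ref{th:main} is expressed by the identity
\[
C-P=\{x\in\ell^2:\ x_1<0\}\cup(-P).
\]
The inclusion $\subset$ holds because $x_1<0$ on $C\setminus\{0\}$.
Conversely, $-P\subset C-P$, and if $x_1<0$ and $N|x_1|\ge2\|x\|$, then
replacing $x_2,\dots,x_N$ by $\|x\|$ produces a point of $C\cap(x+P)$. So
$C-P$ meets $P$ only at the origin, while its closure is the half-space
$\{x_1\le0\}$, which contains $e_2$. In the language of \cite{Kreps}, $C$
admits no arbitrage but does admit a free lunch.

The example also gives slightly more than \eqref{eq:D}. The closed cone
generated by $D$ contains $e_2$, whereas the closed cone generated by $K$ is
$C$, and $C\cap P=\{0\}$. Norm approximation by positive elements can
therefore fail even at a point where no nonzero element of $P$ is tangent to
the set.
\end{remark}

\end{document}
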